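# How Many Moments Do Simultaneous GROUP BY Bounds Need?

Claude

*Autonomous unpublished manuscript*

When one sample is used to answer a GROUP BY query with $n$ groups, the user needs the probability that at least $k$ of the $n$ confidence intervals are wrong. Xu, Jermaine, and Dobra approximate it from two moments of the number of wrong intervals, and propose two more moments as a check. In this article we determine how many moments are needed in the worst case. We work in their model: the errors are jointly normal, and the intervals are centered and share one fixed confidence level. For large $n$ and small enough $\varepsilon$, the number of moments that determine the probability to within $\varepsilon$ is

$$\Theta\Big(\min\Big\{n,\ \sqrt{n\,(k^*+\log(1/\varepsilon))}\Big\}\Big),\qquad k^*=\min\{k,n-k+1\}.$$

This is the same order as for arbitrary events, and covariance matrices of rank two already attain it. We also construct two instances with 95% intervals, $O(K^{10})$ groups, and $K$ equal moments. All intervals are correct with probability above 0.94 in one and below 0.01 in the other.

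Additional Key Words and Phrases: Approximate query processing, simultaneous inference, moment problem, approximate degree

## 1. INTRODUCTION

Estimates computed from a shared sample tend to be wrong together. Xu et al. [2008] therefore propose reporting the distribution of $\zeta$, the number of wrong intervals. They call its computation the *sum-inference* (SI) problem.

Their Monte Carlo solution is slow when there are many groups. Their two faster solutions fit a Beta distribution to the range, mean, and variance of $\zeta$. They argue that these parameters leave a well-behaved distribution little freedom, and that agreement in the third and fourth moments should settle any remaining doubt. The fit is accurate in their experiments. We ask whether more moments could turn it into a guarantee.

Consider 60 groups with 95% intervals. Suppose that the groups form independent blocks, and that the groups in a block have the same standardized error.

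| Block sizes | Mean of $\zeta$ | Variance of $\zeta$ | $P(\zeta\ge40)$ |
|---|---|---|---|
| 40, 10, 10 | 3 | 85.5 | 0.05 |
| 30, 30 | 3 | 85.5 | 0.0025 |

Both queries receive the same Beta fit. Here the third moment exposes the difference, and one might hope that a few moments always do.

For arbitrary events this hope is known to fail [Linial and Nisan 1990; Sherstov 2009]. It also fails if each interval may have its own level, since nested intervals around one normal variable produce any distribution of $\zeta$. However, Xu et al. give every interval the same width in standard deviations, and this restricts $\zeta$. For example, any two failures are then nonnegatively correlated [Šidák 1967]. The known lower bounds cannot simply be transferred.

### 1.1 Our Contributions

All results concern jointly normal errors and centered intervals at a common, fixed level.

- We determine the number of moments needed, up to a constant factor, for all large $n$, all $k$, and all small enough $\varepsilon$.
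- For 95% intervals, large $n$, and $3\le k\le0.4n$, we show that changing *one* estimate can change $P(\zeta\ge k)$ by more than 0.02 while preserving $\Omega(\sqrt{nk})$ moments exactly. When $k$ is proportional to $n$, this is a constant fraction of all the moments.
- We show that polynomially many moments can fail to separate the two extreme values of the probability that all intervals are correct.

### 1.2 Article Organization

Section 2 gives background. Section 3 states the theorems and introduces the instances that we use. Sections 4 and 5 prove the lower bounds. Sections 6 and 7 discuss future and related work, and Section 8 concludes. The Appendix proves a lemma about polynomials.

## 2. BACKGROUND: MOMENTS AND POLYNOMIALS

### 2.1 Instances

Fix $p\in(0,1)$, and let $t$ satisfy $P(|Z|>t)=p$ for a standard normal $Z$. An *instance* is a centered normal vector $(Z_1,\dots,Z_n)$ with unit variances, whose covariance matrix may be singular. Estimate $i$ *fails* if $|Z_i|>t$, and $\zeta$ counts the failures. This is the SI problem with unit scores and intervals of level $1-p$.

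Constants may depend on $p$. They never depend on $n$ or $k$.

### 2.2 Approximate Degree

Call a finitely supported function $f:\mathbb Z\to\mathbb R$ *$d$-balanced* if $\sum_j f(j)R(j)=0$ for every polynomial $R$ of degree at most $d$. Translations and reflections preserve this property. Multiplying $f$ by a polynomial of degree $e$ leaves it $(d-e)$-balanced.

For $\chi:\{0,\dots,N\}\to\{0,1\}$, let $\deg_\eta\chi$ be the least degree of a polynomial within $\eta$ of $\chi$ at all these points. We use the following published result.

**THEOREM 2.1** [Paturi 1992; de Wolf 2008]. *Let $\chi$ be nonconstant, and let $\ell$ be the largest value of $\min\{j,N-j+1\}$ over all $j$ with $\chi(j)\ne\chi(j-1)$. For $2^{-N}\le\eta\le1/3$,*

$$\deg_\eta\chi=\Theta\Big(\sqrt{N(\ell+\log(1/\eta))}\Big).$$

## 3. MOMENT ANALYSIS AND GROUP BY QUERIES

### 3.1 The Number of Moments

Let $K(n,k,\varepsilon)$ be the least $K$ with the following property: whenever two instances with $n$ groups have counts $\zeta,\zeta'$ whose first $K$ moments agree,

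$$|P(\zeta\ge k)-P(\zeta'\ge k)|\le\varepsilon .$$

Any rule that uses only $n$, $k$, $p$, and fewer moments than this must err by more than $\varepsilon/2$ on some instance. This holds whatever family of distributions the rule fits.

**THEOREM 3.1.** *For each $p$ there are $\varepsilon_0>0$ and $n_0$ such that, for $n\ge n_0$, $1\le k\le n$, and $0<\varepsilon\le\varepsilon_0$,*

$$K(n,k,\varepsilon)=\Theta\Big(\min\Big\{n,\sqrt{n(k^*+\log(1/\varepsilon))}\Big\}\Big).$$

*The lower bound holds even for covariance matrices of rank at most two with nonnegative entries.*

**THEOREM 3.2.** *Let $p=0.05$, let $n$ be large enough, and let $3\le k\le0.4n$. There are two instances of rank at most two, differing in one estimate only, whose first $\Omega(\sqrt{nk})$ moments agree and whose values of $P(\zeta\ge k)$ differ by more than $0.02$.*

**THEOREM 3.3.** *Fix $p$ and $\varepsilon>0$. For all positive integers $k$ and $K$, there are two instances with the same number $n=O_{p,\varepsilon}(kK^{10})$ of groups and the same first $K$ moments such that*

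$$P(\zeta\ge k)\le p+\varepsilon,\qquad P(\zeta'\ge k)\ge1-\varepsilon .$$

For $k=1$ these two values are extreme, because every instance has $P(\zeta\ge1)\ge p$.

The upper bound in Theorem 3.1 is the known bound for arbitrary events. By Theorem 2.1, or by exact interpolation when $\varepsilon/2<2^{-n}$, some polynomial of the stated degree is within $\varepsilon/2$ of the indicator of $\{j\ge k\}$. This polynomial has the same expectation under both instances. The rest of the article proves the lower bounds.

### 3.2 Planar Instances

Let $Y_1,Y_2$ be independent standard normal variables, and put

$$Z(\theta)=Y_1\cos\theta+Y_2\sin\theta .$$

A list of angles in $[0,\pi/2]$ defines an instance of rank at most two with nonnegative correlations. Such instances arise from a simple query:

```
SELECT r.ID, SUM(r.W1 * p.C1 + r.W2 * p.C2)
FROM PRODUCT p, REGION r
GROUP BY r.ID
```

Sample PRODUCT uniformly and keep all of REGION. Let C1 and C2 have equal variance and zero covariance over PRODUCT, and give each region the weights $(\cos\theta,\sin\theta)$. The correlation between two estimates is then exactly $\cos(\theta-\theta')$. With more columns, the same query produces any correlation matrix.

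Call $\{\theta\in\mathbb R/\pi\mathbb Z:|Z(\theta)|>t\}$ the *window*. Define

$$\kappa(u)=\frac1\pi\exp\Big(-\frac{t^2}{1+\cos u}\Big),\qquad g(u)=\int_u^\pi\kappa ,$$

with $\kappa=0$ where $\cos u=-1$. Both functions are smooth on $\mathbb R$. The function $\kappa$ is even and strictly decreasing on $[0,\pi]$, and all its derivatives vanish at $\pi$.

**LEMMA 3.4.** *The window is empty or is an open arc shorter than $\pi$. It contains a given closed arc of length $u\in[0,\pi]$ with probability $g(u)$.*

PROOF. The first claim follows by writing $(Y_1,Y_2)$ in polar coordinates. The window contains $[0,u]$ exactly when $Z(0)$ and $Z(u)$ are both above $t$ or both below $-t$. This has probability zero at $u=\pi$.

For standard normal variables with correlation $\rho$, the derivative in $\rho$ of the probability that both exceed $t$ is their joint density at $(t,t)$ [Plackett 1954]. That density is $e^{-t^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$. Substituting $\rho=\cos u$ and doubling gives the derivative $-\kappa(u)$. □

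### 3.3 An Exchange Identity

The distribution of $\zeta$ depends nonlinearly on all pairs of angles. We compare two instances in which most of these terms cancel.

Let $n=J+s$ with $s\ge1$, and take angles $0\le\theta_1\le\dots\le\theta_J\le\pi/2$. The first instance consists of these $J$ estimates and $s$ copies of $Z(0)$. The second has the same $J$ estimates and $s$ copies of $Z(\pi/2)$. Their counts are $\zeta$ and $\zeta'$.

For $0\le\theta\le\pi/2$ put

$$\alpha(\theta)=\kappa(\theta)-\kappa(\theta+\pi/2)>0,\qquad A(\theta)=\int_0^\theta\alpha .$$

Define

$$\Psi(j)=A(\theta_j)-A(\pi/2-\theta_{J+1-j})\quad(1\le j\le J),$$

and let $\Psi(j)=0$ for all other integers $j$.

**LEMMA 3.5.** *For every $k$,*

$$P(\zeta\ge k)-P(\zeta'\ge k)=\Psi(k)-\Psi(k-s).\tag{1}$$

*If $\Psi$ is $d$-balanced, all moments of order at most $d$ agree.*

PROOF. Let $\xi$ count the failures among the $J$ shared estimates. Let $L$ be the event that $Z(0)$ fails and $Z(\pi/2)$ does not, and let $L'$ be the reverse event. Outside $L\cup L'$ we have $\zeta=\zeta'$.

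On $L$, the window meets $[0,\pi/2]$ in an initial segment. Thus $L\cap\{\xi<j\}$ says that the window contains $0$ but contains neither $[0,\theta_j]$ nor $[-\pi/2,0]$. Its probability is

$$g(0)-g(\theta_j)-g(\pi/2)+g(\theta_j+\pi/2)=A(\theta_j).$$

Reflection gives $P(L',\xi<j)=A(\pi/2-\theta_{J+1-j})$. Since $P(L)=P(L')$, we obtain

$$\Psi(j)=P(L,\xi<j)-P(L',\xi<j)\quad\text{for all integers }j.$$

The left side of (1) equals $P(L,\,k-s\le\xi<k)-P(L',\,k-s\le\xi<k)$, which proves (1). Finally, for any polynomial $R$,

$$ER(\zeta)-ER(\zeta')=\sum_k\big(R(k)-R(k-1)\big)\big(\Psi(k)-\Psi(k-s)\big).\qquad\square$$

For an interval $I\subseteq[0,\pi/4]$, write

$$\mu(I)=\int_I\alpha(\theta)\,d\theta,\qquad \mu'(I)=\int_I\alpha(\pi/2-\theta)\,d\theta .$$

**LEMMA 3.6.** *Let $j_1<\dots<j_m$ be integers in $[1,J/2]$. Let $I_1,\dots,I_m\subseteq[0,\pi/4]$ be closed intervals, each ending no later than the next begins, and let $\sigma_1,\dots,\sigma_m$ be signs. There are angles for which*

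$$\Psi(j_i)=\sigma_i\mu(I_i),\qquad\Psi(J+1-j_i)=\sigma_i\mu'(I_i),$$

*and $\Psi$ vanishes elsewhere.*

PROOF. For $j\le J/2$ set $\theta_j=u_j$ and $\theta_{J+1-j}=\pi/2-v_j$, as follows. At $j=j_i$, let $u_j,v_j$ be the endpoints of $I_i$, with $u_j$ the right endpoint if $\sigma_i=1$ and the left one otherwise. At any other $j$, let both equal the right endpoint of the preceding interval, or $0$ if there is none. If $J$ is odd, let the middle angle be $\pi/4$.

These angles are in order. The claim follows from $\Psi(j)=A(u_j)-A(v_j)$ and $\Psi(J+1-j)=A(\pi/2-v_j)-A(\pi/2-u_j)$. □

## 4. MATCHING MANY MOMENTS

Lemma 3.6 lets us prescribe one half of $\Psi$, but each choice also fixes a value in the other half. The ratio of the two values is the $\mu$-average, over the chosen interval, of

$$r(\theta)=\alpha(\pi/2-\theta)/\alpha(\theta).$$

We therefore need two balanced functions whose ratio changes as $r$ does along a sequence of disjoint intervals. We obtain them by multiplying one balanced function by the numerator and the denominator of a suitable rational function.

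The function $r$ is positive and analytic on $(0,\pi/2)$, and it is not constant. If it were, it would equal $r(\pi/4)=1$, giving

$$\kappa(\pi-\theta)=\kappa(\pi/2-\theta)+\kappa(\pi/2+\theta)-\kappa(\theta).$$

The right side is analytic at $0$. The left side has zero Taylor series there and is positive for small $\theta>0$, a contradiction. Hence the zeros of $r'$ and of $r-1$ are isolated.

### 4.1 From Balanced Functions to Angles

The following lemma is proved in the Appendix.

**LEMMA 4.1.** *There are absolute constants $c,C>0$ with the following property. Put $W(l)=C\exp(-c\log^4(1+|l|))$. Let $0\le a\le b$ be integers with $b\ge C$, and let $2^{-b}\le\eta\le1/3$. Then some function $f_1$ supported on $\{-a,\dots,b\}$ is $c\sqrt{b(a+\log(1/\eta))}$-balanced and satisfies $f_1(0)\ge\eta$ and $|f_1|\le W$.*

The next lemma is the main step. It places three intervals exactly where we want them and fits all the others into two small regions.

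**LEMMA 4.2.** *Fix a closed interval $I\subset(0,\pi/4)$. There are $\delta_0,C_1>0$, depending only on $I$ and $p$, for which the following holds. Let $H\ge2$ and $j_0\in[1,J/2]$ be integers, and let $\delta,B>0$. Assume:*

1. *The function $f$ is $d$-balanced and supported on $\{-1,0,1\}\cup H\mathbb Z$, and $j_0+\operatorname{supp}f\subseteq[1,J/2]$.*
2. *There are consecutive, possibly degenerate, intervals $I_{-1},I_0,I_1\subseteq I$ and polynomials $U_0,V_0$ of degree at most two such that, for $i=-1,0,1$,*
$$|f(i)|U_0(i)=\mu(I_i),\qquad|f(i)|V_0(i)=\mu'(I_i).$$
3. *For $l\ne0$ we have $|f(Hl)|\le\delta W(l)$ and $|U_0(Hl)|,|V_0(Hl)|\le Bl^2$, where $\delta B\le\delta_0$.*

*Then there are angles for which $\Psi$ is $(d-C_1\log^2n)$-balanced and, for $i=-1,0,1$,*

$$\Psi(j_0+i)=\operatorname{sgn}f(i)\,\mu(I_i),\qquad \Psi(J+1-j_0-i)=\operatorname{sgn}f(i)\,\mu'(I_i).$$

*All other values satisfy $|\Psi|\le C_1\delta B$. Moreover, $\Psi$ vanishes outside $j_0+\operatorname{supp}f$ and its image under $j\mapsto J+1-j$.*

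PROOF. Choose $\vartheta_-$ to the left of $I$ and $\vartheta_+$ to its right, both in $(0,\pi/4)$, with $r'(\vartheta_\pm)\ne0$. Write $r_\pm=r(\vartheta_\pm)$ and $r'_\pm=r'(\vartheta_\pm)$. Let $X_0\ge2$ be a constant to be fixed below.

*Separating the two sides.* Following the idea of Newman [1964], define

$$Q(X)=\prod_{i=1}^{\lceil\log_2(X_0n)\rceil}(1+X/2^i)^{2i}.$$

Its degree is $O(\log^2n)$. For $2\le X\le X_0n$,

$$X^2/4\le Q(X)\le e^{O(\log^3X)},\qquad 0\le Q(-X)\le8X^{-3}Q(X).\tag{2}$$

The lower bound on $Q(X)$ comes from the factor $i=1$. For the upper bound, use $\log(1+X/2^i)\le\min\{\log X,X/2^i\}$. For the last bound, every factor of $Q(-X)/Q(X)$ is at most one, and the factor with $2^i\le X<2^{i+1}$ is at most $9^{-i}\le8X^{-3}$.

Put $X=X_0x/H$ and $G(x)=Bx(x^2-1)/H^3$. Define two polynomials in $x$:

$$U=U_0+G\cdot X\,\big(Q(X)+Q(-X)\big),$$

$$V=V_0+G\cdot\big((r_+X-r'_+)Q(X)+(r_-X-r'_-)Q(-X)\big).$$

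They agree with $U_0$ and $V_0$ at $-1,0,1$.

Now let $x=Hl$ with $1\le|l|\le n$, so that $X=X_0l$ and $\frac34B|l|^3\le|G|\le B|l|^3$. By (2) and assumption 3,

$$U=G\,X\,Q(|X|)\big(1+O(|X|^{-3})\big),\qquad \frac VU=r_\pm-\frac{r'_\pm}{X}+O(|X|^{-3}).\tag{3}$$

Here $\pm$ is the sign of $l$. These estimates hold for all large $X_0$, with constants independent of $X_0$.

*Locating the intervals.* For large $X_0$, the equation $r(\vartheta_l)=V(Hl)/U(Hl)$ has a unique solution $\vartheta_l$ in a fixed small neighborhood of $\vartheta_\pm$. It lies within $O(1/X_0)$ of $\vartheta_\pm$. If $l$ and $l+1$ have the same sign, (3) gives

$$\frac{r(\vartheta_{l+1})-r(\vartheta_l)}{r'_\pm}=\frac1{X_0\,l(l+1)}+O\big(X_0^{-3}|l|^{-3}\big).$$

By the mean value theorem, $\vartheta_{l+1}-\vartheta_l\ge1/(2X_0\,l(l+1))$ once $X_0$ is large.

We can therefore fix $X_0$ so that the open neighborhoods of radius $1/(8X_0l^2)$ around the points $\vartheta_l$ have three properties. They are disjoint and ordered by $l$. They lie in $(0,\pi/4)$, to the left of $I$ for $l<0$ and to its right for $l>0$. Finally, $r$ is strictly monotone on each.

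*Choosing the lengths.* Let $w_l=|f(Hl)U(Hl)|$. The decay of $W$ dominates the growth of $Q$, so (2) and (3) give

$$w_l=O(\delta B/l^2).$$

Since $\alpha$ is bounded below, we can choose $\delta_0$ so that every interval of $\mu$-measure $w_l$ containing $\vartheta_l$ lies in the neighborhood of $\vartheta_l$.

Slide such an interval from the position where it ends at $\vartheta_l$ to the position where it begins there. Its average of $r$ passes through $r(\vartheta_l)$. At that position it has $\mu$-measure $|fU|(Hl)$ and $\mu'$-measure $|fV|(Hl)$.

Apply Lemma 3.6 at the points of $j_0+\operatorname{supp}f$, using these intervals and the intervals $I_i$, with the signs of $fU$. The result is

$$\Psi(j)=(fU)(j-j_0)+(fV)(J+1-j-j_0).$$

Both terms are $(d-O(\log^2n))$-balanced. The remaining claims follow from this formula and the bound on $w_l$. □

In the applications below we always take

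$$b=\lfloor n/(20H)\rfloor,\qquad a=\min\{b,\lfloor(j_0-1)/H\rfloor\},\tag{4}$$

with $H$ constant. Lemma 4.1 then gives $d=\Omega(\sqrt n)$, so the loss of $O(\log^2n)$ does not affect the order of $d$.

### 4.2 A Gap of Constant Size

Fix $I$. Split it into consecutive intervals $I_{-1},I_0,I_1$ such that

$$\mu(I_0)=\mu(I)/2,\qquad\mu'(I_0)=\mu'(I)/2.\tag{5}$$

To do so, slide an interval of measure $\mu(I)/2$ from the left end of $I$ to the right end. Its initial and final $\mu'$-measures sum to $\mu'(I)$, so some position satisfies (5).

Take $f_1$ from Lemma 4.1 with $\eta=1/3$, and rescale it so that $f_1(0)=1$. Define

$$f(Hl)=\frac{f_1(l)}{1-H^2l^2}.$$

Choose $f(-1)$ and $f(1)$ so that $\sum f(x)=\sum xf(x)=0$, and let $f$ vanish elsewhere. Every polynomial is a multiple of $1-x^2$ plus a linear function. Hence $f$ is balanced to at least the same degree as $f_1$. Also,

$$f(0)=1,\qquad f(\pm1)=-\tfrac12+O(1/H),\qquad|f(Hl)|\le4W(l)/H^2\quad(l\ne0).$$

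Let $U_0$ and $V_0$ be the interpolating polynomials required by assumption 2 of Lemma 4.2. Their coefficients are bounded. By (5),

$$U_0(-1)-2U_0(0)+U_0(1)=2\mu(I_{-1})-2\mu(I_0)+2\mu(I_1)+O(1/H)=O(1/H).$$

Thus the quadratic coefficient of $U_0$ is $O(1/H)$, and the same holds for $V_0$. The bounds in assumption 3 hold with $B=O(H)$ and $\delta=4/H^2$. A large constant $H$ makes $\delta B\le\delta_0$.

Whenever $j_0\ge2$ and $j_0+n/20\le J/2$, Lemma 4.2 now gives an $\Omega(\sqrt{nj_0})$-balanced $\Psi$ with

$$\Psi(j_0-1)=-\mu(I_{-1}),\qquad\Psi(j_0)=\mu(I_0),\qquad\Psi(j_0+1)=-\mu(I_1).\tag{6}$$

The three mirrored values are the same with $\mu'$ in place of $\mu$. All other values are $O(1/H)$.

PROOF OF THEOREM 3.2. Take $s=1$, so that the instances differ in one estimate. Take $j_0=k$ if $\mu(I_{-1})\ge\mu(I_1)$, and $j_0=k-1$ otherwise. By (1), (5), and (6), the tail probabilities differ by at least $\frac34\mu(I)$.

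We may take $\mu(I)$ arbitrarily close to $A(\pi/4)$. For $p=0.05$ we have $t^2=3.8414\ldots$. Since $\kappa$ decreases,

$$A(\pi/4)\ge\frac\pi8\Big(\kappa(\tfrac\pi8)+\kappa(\tfrac\pi4)-\kappa(\tfrac\pi2)-\kappa(\tfrac{5\pi}8)\Big)\ge\frac{0.1357+0.1053-0.0215-0.0020}{8}>0.027.$$

The difference can therefore be made larger than $0.02$. □

### 4.3 All Thresholds and Accuracies

PROOF OF THE LOWER BOUND IN THEOREM 3.1. Fix a nondegenerate interval $I$ on which $r-1$ has no zero. There are two cases.

*Case 1: $0.4n<k<0.6n$.* Use Section 4.2 with $j_0=\lceil n/10\rceil$ and $s=k-j_0$. Then $J>n/2$, so the construction applies and matches $\Omega(n)$ moments.

By (1), the tail probabilities differ by $|\Psi(k)-\mu(I_0)|$. Since $k\ne j_0$, the value $\Psi(k)$ is nonpositive, or is $O(1/H)$, or equals $\mu'(I_0)$. Our choice of $I$ gives $\mu'(I_0)\ne\mu(I_0)$. For large constant $H$, the difference is thus at least a positive constant. Take $\varepsilon_0$ below this constant.

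*Case 2: $k\le0.4n$ or $k\ge0.6n$.* Take $s=1$, $H=2$, and $j_0=k^*$. Let $f_1$ come from Lemma 4.1 with the parameters (4) and a value $\eta$ chosen below. Put $f(2l)=f_1(l)$, and let $f$ vanish at odd integers.

For a small constant $\lambda$, choose $I_0\subseteq I$ with $\mu(I_0)=\lambda\eta$, and let $I_{\pm1}$ be its endpoints. Take the constant polynomials

$$U_0=\mu(I_0)/f(0),\qquad V_0=\mu'(I_0)/f(0).$$

Both are $O(\lambda)$, because $f(0)\ge\eta$. So Lemma 4.2 applies with $\delta=1$ once $\lambda$ is small enough.

If $k\le0.4n$, then $\Psi(k)=\mu(I_0)$ and $\Psi(k-1)=0$. If $k\ge0.6n$, then $J+1-j_0=k-1$, so $\Psi(k-1)=\mu'(I_0)$ and $\Psi(k)=0$. In both cases the tail probabilities differ by at least $c_1\eta$, for a constant $c_1>0$.

Set $\eta=\max\{2\varepsilon/c_1,2^{-b}\}$, so that the difference exceeds $\varepsilon$. For small $\varepsilon_0$ and large $n$, we have $\eta\le1/3$ and $\log(1/\eta)=\Omega(\min\{n,\log(1/\varepsilon)\})$. Also $b=\Theta(n)$ and $a+1=\Omega(k^*)$. The number of equal moments is

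$$\Omega\Big(\sqrt{b(a+\log(1/\eta))}\Big)=\Omega\Big(\min\Big\{n,\sqrt{n(k^*+\log(1/\varepsilon))}\Big\}\Big).\qquad\square$$

## 5. MAKING THE ERROR LARGE

An exchange changes a tail probability by at most $p$, so Theorem 3.3 needs another construction. We start from a tight cluster of estimates and add a few independent ones, which make some failures very likely. We then show that a small movement within the cluster has exactly the same effect on the first $K$ moments.

### 5.1 An Adjustable Cluster

Fix a small $\psi\in(0,\pi/4)$ with two properties. First, the window meets $[0,2\psi]$ with probability at most $p+\varepsilon$. Second,

$$\kappa(0)-\kappa(\psi)-\kappa(\pi-\psi)>0.$$

Both hold for all small $\psi$. For the second, note that $\kappa(0)-\kappa(\psi)$ has order $\psi^2$, while $\kappa(\pi-\psi)$ vanishes to all orders. Constants in this section may depend on $p$ and $\varepsilon$, and vector norms are maximum norms.

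Take $M$ angles $\theta_0=0$ and $\theta_j=\psi+x_j$ for $1\le j<M$, and extend them by $\theta_{i+M}=\theta_i+\pi$. Define a smooth map $F:\mathbb R^{M-1}\to\mathbb R^{M-1}$ by

$$F_j(x)=\sum_{i=0}^{M-1}g(\theta_{i+j}-\theta_i).$$

Suppose that the angles are in order, and let $\xi_x$ count the failures among these $M$ estimates. The window contains exactly $(\xi_x-j)_+$ of the arcs $[\theta_i,\theta_{i+j}]$. By Lemma 3.4,

$$F_j(x)=E(\xi_x-j)_+ .\tag{7}$$

**LEMMA 5.1.** *The derivative $D=F'(0)$ is invertible, with $\|D^{-1}\|=O(M)$. For $\|x\|\le1/M$ we have $\|F'(x)-D\|=O(\|x\|)$.*

PROOF. Let $y=Dx$. Put $w_j=x_j-x_{M-j}$ and $S_j=\sum_{i=1}^jw_i$. Using $g'=-\kappa$ and $\kappa(\pi)=0$, we find

$$y_j=\kappa(0)S_j-\kappa(\psi)x_j+\kappa(\pi-\psi)x_{M-j}.$$

Since $w_{M-i}=-w_i$, we have $S_{M-j}=S_{j-1}$. Therefore

$$y_j-y_{M-j}=\big(\kappa(0)-\kappa(\psi)-\kappa(\pi-\psi)\big)w_j .$$

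It follows that $\|w\|=O(\|y\|)$ and $\|S\|=O(M\|y\|)$. Next,

$$\big(\kappa(\psi)-\kappa(\pi-\psi)\big)x_j=\kappa(0)S_j-\kappa(\pi-\psi)w_j-y_j ,$$

so $\|x\|=O(M\|y\|)$. This proves the first claim.

Two terms of $F_j$ involve $\theta_0$ or $\theta_M$, and their derivatives change by $O(\|x\|)$. Every other term has its argument within $2\|x\|$ of $0$ or $\pi$, where $\kappa'$ vanishes. Together these contribute $O(M\|x\|^2)=O(\|x\|)$. □

### 5.2 Absorbing the Independent Estimates

PROOF OF THEOREM 3.3. Let $M=4K^2$. For a small constant $\varrho$, put $x^0_j=\varrho j/M^2$ and

$$\mathcal B=\{x:\|x-x^0\|\le\varrho/(2M^2)\}.$$

For $x\in\mathcal B$ the angles are in order and lie in $[0,2\psi]$. By Lemma 5.1, we may choose $\varrho$ so that

$$\|D^{-1}(F'(x)-D)\|\le\tfrac12\quad\text{on }\mathcal B.\tag{8}$$

By Chebyshev's inequality, some $m=O(k)$ satisfies $P(\mathrm{Bin}(m,p)\ge k)\ge1-\varepsilon$. Let $h=C_2mM^4$, where $C_2$ is a large integer constant. Both instances have $n=hM+m=O(kK^{10})$ groups.

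- The first has $h$ copies of each estimate of the cluster at $x$, and $m$ further copies of $Z(0)$.
- The second has $h$ copies of each estimate of the cluster at $x^0$, and $m$ further estimates independent of everything else.

For every $x\in\mathcal B$, these instances satisfy the two tail bounds. It remains to choose $x$ so that the moments agree.

*Reduction to a grid.* Let $R$ have degree at most $K$, with $|R|\le1$ on $\{0,\dots,M\}$. Let $R^*$ be the maximum of $|R|$ on $[0,M+1]$. Markov's inequality for polynomials gives $|R'|\le2K^2R^*/(M+1)\le R^*/2$ there. Hence $R^*\le1+R^*/2$, and so $|R'|\le1$.

By the Hahn–Banach theorem, for all integers $0\le i\le M$ and $0\le u\le m$ there is a signed measure $\nu_{i,u}$ on $\{0,\dots,M\}$, of $\ell_1$-norm at most $m/h$, such that

$$\int R\,d\nu_{i,u}=R(i+u/h)-R(i)\qquad(\deg R\le K).$$

Average $\nu_{i,u}$ over the joint distribution of the cluster count $i$ and the number $u$ of failures among the $m$ further estimates. Call the result $\nu_x$ for the first instance and $\nu'$ for the second. The first $K$ moments of $\zeta/h$ and $\zeta'/h$ agree provided that

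$$\operatorname{law}(\xi_x)+\nu_x=\operatorname{law}(\xi_{x^0})+\nu' .\tag{9}$$

*Solving the equation.* Both sides of (9) have total mass $1$ and first moment $pM+pm/h$. The functions $1$, $i$, and $(i-j)_+$ for $1\le j<M$ span all functions on $\{0,\dots,M\}$. By (7), equation (9) is therefore equivalent to

$$F(x)=F(x^0)+e(x),\qquad e_j(x)=\int(i-j)_+\,d(\nu'-\nu_x)(i).$$

The map $e$ is continuous, and $\|e(x)\|\le2Mm/h$. For large $C_2$, Lemma 5.1 gives $\|D^{-1}e(x)\|\le\varrho/(4M^2)$. Together with (8), this shows that

$$x\mapsto x-D^{-1}\big(F(x)-F(x^0)-e(x)\big)$$

maps $\mathcal B$ continuously into itself. Brouwer's theorem gives a fixed point, which solves (9). □

## 6. FUTURE WORK AND APPLICABILITY

Our instances are worst cases, with many identical or nearly identical errors. They do not contradict the experiments of Xu et al. [2008]. They show that a guarantee based on a few moments must assume more than normality and equal levels. A lower bound on the smallest eigenvalue of the correlation matrix is a natural assumption to study.

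The results concern methods that see the covariance matrix only through the moments of $\zeta$. They place no limit on the Monte Carlo solution. Indeed, (7) solves a planar instance exactly from bivariate probabilities alone. The information is lost when joint failure probabilities are summed into moments.

We do not claim that the exponent 10 in Theorem 3.3 is optimal. For $k=1$, Theorem 3.1 shows that it cannot be less than 2.

## 7. RELATED WORK

The closest work is on approximate inclusion–exclusion. Linial and Nisan [1990] showed that intersections of order $\sqrt n$ are necessary and sufficient to approximate the probability of a union of $n$ arbitrary events. Kahn et al. [1996] studied smaller errors, and Sherstov [2009] treated all symmetric predicates, including "at least $k$." The sharp degree bounds are due to Paturi [1992] and de Wolf [2008]. Our upper bound is theirs, and our lower bound starts from their degree estimates. The new step is the exact realization by normal errors with equal levels.

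In statistics, Owen [2005] studied the variance of the number of false discoveries under correlation. Schwartzman and Lin [2011] fitted a negative binomial distribution to the mean and variance of the number of discoveries. Lindsay and Basak [2000] discussed how far apart two unrestricted distributions with equal moments can be. Blanchard et al. [2024] showed that covariance does not determine the uniform convergence behavior of correlated binary variables. We know of no earlier bound like Theorem 3.1 for equal-level normal intervals.

Several tools are borrowed. The exchange in Section 3.3 resembles the construction of homometric sets by reflecting one factor [Rosenblatt and Seymour 1982]. The polynomial $Q$ adapts Newman [1964]. The Appendix uses the idea of fast decreasing polynomials [Ivanov and Totik 1990], and balanced functions with rapid decay also appear in Bun et al. [2018]. The use of Markov's inequality on a grid is standard; see Nisan and Szegedy [1994].

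## 8. CONCLUSION

We have determined how far moment analysis for the SI problem can be taken in the worst case. At a fixed confidence level and for small errors, normality and equal levels reduce the number of moments needed by at most a constant factor, even in rank two. When $k/n$ is bounded away from 0 and 1, that number is linear in the number of groups.

## APPENDIX

### A. Proof of Lemma 4.1

Apply Theorem 2.1 to the indicator of the point $0$ on $\{-a,\dots,b\}$. Its $\eta$-approximate degree exceeds $d_0=c_0\sqrt{b(a+\log(1/\eta))}$, for an absolute constant $c_0>0$. By linear programming duality, there is a $d_0$-balanced function $f_0$ on this set with $\sum|f_0|=1$ and $f_0(0)\ge\eta$. We multiply it by a polynomial that decays away from $0$.

Put $\Delta=\sqrt{(a+1)b}$, so that $d_0\ge c_0\Delta$. Parametrize $[-a,b]$ by

$$l=-a+(a+b)\sin^2(\omega/2),\qquad0\le\omega\le\pi,$$

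and let $\omega_0$ correspond to $l=0$. Then $d\omega/dl=((l+a)(b-l))^{-1/2}$. Between $0$ and an integer $l\ne0$, the product under the root is at most $2b(a+1)|l|$. Therefore

$$|\omega-\omega_0|\ge\sqrt{|l|/2}\,/\Delta.\tag{10}$$

The distance from $\omega+\omega_0$ to $2\pi\mathbb Z$ is at least $|\omega-\omega_0|$.

Let $m_i=\lceil10\Delta2^{-i/2}\rceil$, and define the even trigonometric polynomial

$$\tau(\omega)=\prod_{i_0\le i\le\log_2b}\left(\frac{\sin(m_i\omega/2)}{m_i\sin(\omega/2)}\right)^{2i^3}.$$

Its degree is at most $11\Delta\sum_{i\ge i_0}i^32^{-i/2}$. For a large absolute constant $i_0$, this is at most $d_0/2$.

Each squared ratio in the product lies in $[0,1]$ and equals $1$ at $0$. For $|\omega|\le\pi$ it is at most $(\pi/(m_i\omega))^2$. By (10), it is at most $1/4$ at both $\omega-\omega_0$ and $\omega+\omega_0$ whenever $|l|\ge2^i$.

The function $\tau(\omega-\omega_0)+\tau(\omega+\omega_0)$ is even in $\omega$. It is therefore a polynomial $T(l)$ of degree at most $d_0/2$. We have $1\le T(0)\le2$, and for nonzero integers $l\in[-a,b]$,

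$$0\le T(l)\le2\cdot4^{-\sum_{i_0\le i\le\log_2|l|}i^3}\le C\exp\big(-c\log^4(1+|l|)\big).$$

The function $f_1=f_0T$ has all the required properties. □
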